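# A Short Proof of the Bregman–KL Identity for Overcomplete Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Telgarsky & Dasgupta (2012) showed that the KL divergence within an exponential family is a Bregman divergence of both the cumulant and its conjugate, even when neither is differentiable. This note proves their theorem directly from the definitions, using a Taylor bound, the expansion of a square, and the compactness of a sphere. The proof needs no change of representation and no theorem on subgradients or conjugates, and it works under weaker hypotheses. The likelihood interpretation of their merge cost follows as a consequence.

## 1. Introduction

For a minimal, regular exponential family with densities $p_\theta$ and cumulant $\psi$, the KL divergence $\mathsf K$ is classically computed in three steps.

1. Differentiate under the integral to identify $\hat\tau_i := \nabla\psi(\theta_i)$ with the mean of the statistic under $p_{\theta_i}$.
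2. Show that $\psi$ is of Legendre type, so that $\psi^*$ is differentiable with $\nabla\psi^*(\hat\tau_i)=\theta_i$.
3. Substitute both gradients into the Bregman divergence $\mathsf B$.

The outcome is

$$\mathsf K(p_{\theta_1},p_{\theta_2})=\mathsf B_\psi(\theta_2,\theta_1)=\mathsf B_{\psi^*}(\hat\tau_1,\hat\tau_2).$$

The main theorem of Telgarsky & Dasgupta (2012, Theorem 4.6) extends this identity to arbitrary base measures and statistics. There, $\hat\tau_i$ is any subgradient, and $\mathsf B$ is defined through directional derivatives.

This note gives an elementary proof of that theorem.

### 1.1. General families

Each of the first two steps meets an obstacle in the general setting.

**Missing means.** The domain of $\psi$ may have empty interior. Then $\psi$ has no gradient, and the statistic need not be integrable under any member of the family.

**Missing inverses.** In an overcomplete representation, many parameters describe one density, and $\psi^*$ has no gradient. Even in a minimal representation, $\psi$ need not be of Legendre type.

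### 1.2. Contribution

Both obstacles are handled by one reformulation. If $\tau$ is the statistic, then $s\in\partial\psi(\theta)$ says exactly that

$$\mathbb E_{p_\theta}\, e^{\langle \tau-s,\,v\rangle}\ge 1\qquad\text{for all } v.$$

Applied to small multiples of $v$, this inequality gives the first equality of the theorem. Applied to $v/2$, it identifies the redundant directions of the representation, after which compactness gives the second equality.

Section 2 reduces the evaluation of a Bregman divergence to showing that a remainder is $o(|t|)$. Section 3 states the two remainder estimates and the theorem. The original hypothesis on $\partial\psi^*(\hat\tau_2)$ is not needed, and $\theta_2$ may lie on the relative boundary. Section 4 recovers the companion result on merge costs (Telgarsky & Dasgupta, 2012, Theorem 4.9).

Appendix A proves the theorem and both of its lemmas. Its only outside tools are Jensen's inequality, Fatou's lemma, and the fact that a lower semicontinuous function attains its minimum on a nonempty compact set. Appendix B treats merge costs.

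### 1.3. Related work

The classical theory is presented by Barndorff-Nielsen (1978) and Brown (1986), and its Bregman form by Azoury & Warmuth (2001) and Banerjee et al. (2005). Vaisbourd et al. (2022, Section 2) give a compact account. To reach general families by that route, one combines:

- reduction to a minimal representation (Brown, 1986, Theorem 1.9);
- strict convexity and differentiability of the reduced cumulant (Brown, 1986, Theorems 1.13 and 2.2);
- the duality between strict convexity and smoothness (Rockafellar, 1970, Theorem 26.3).

Subgradients and directional derivatives must then be carried back through the reduction.

Telgarsky & Dasgupta (2012) avoid the reduction by developing a theory of nondifferentiable divergences. It includes a formula for $\mathsf B_f$ as a maximum over subgradients, a duality relation between suprema of $\mathsf B_f$ and $\mathsf B_{f^*}$, and relative differentiability of $\psi$. Their proofs are in appendices that the arXiv version omits, so the comparison here is with the supporting results in their main text. The present proof invokes none of the results from either route, and does not use $\psi^{**}=\psi$.

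Dymetman (2026) gives an elementary development of exponential families from a single KL identity. It obtains the first equality at interior parameters, taking differentiability of $\psi$ as an input, and does not treat $\mathsf B_{\psi^*}$.

The individual devices below are known; the contribution is their combination into a direct proof. The gap of Section 2 is the divergence of Gordon (1999) in shifted coordinates. Lemma 3.2 is the usual expansion of a moment generating function. The square in Lemma 3.3(a) is a Hellinger distance (compare the formulas of Nielsen & Nock, 2011), and it replaces the equality case of Hölder's inequality in the classical proof of strict convexity. Lemma 3.3(b) proves by hand an instance of the principle that growth of a function away from its minimizers makes its conjugate flat (Asplund & Rockafellar, 1969).

### 1.4. Notation

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, and write $\mathrm{dom}(f)$ for the set where $f$ is finite. The conjugate and the directional derivative are

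$$f^*(u):=\sup_x\ \langle u,x\rangle-f(x),\qquad f'(y;d):=\lim_{t\downarrow0}\frac{f(y+td)-f(y)}t.$$

The statement $s\in\partial f(y)$ means that $y\in\mathrm{dom}(f)$ and $f(x)\ge f(y)+\langle s,x-y\rangle$ for all $x$.

The relative interior $\mathrm{ri}(S)$ is the interior of $S$ within its affine hull. Thus, if $y\in\mathrm{ri}(S)$ and $y+v\in S$, then $y\pm\epsilon v\in S$ for some $\epsilon>0$. Norms are Euclidean, and $o(|t|)$ refers to $t\to0$ from both sides.

## 2. Bregman divergences

The divergence is the one used by Telgarsky & Dasgupta (2012).

**Definition 2.1.** For $x,y\in\mathrm{dom}(f)$, set

$$\mathsf B_f(x,y):=f(x)-f(y)+f'(y;y-x).\qquad\Diamond$$

Each directional derivative needed below will be computed explicitly, which also establishes its existence. The first step is to subtract a supporting affine function.

**Definition 2.2.** Given $s\in\partial f(\theta)$, the *gap* of $f$ at the pair $(\theta,s)$ is

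$$F(v):=f(\theta+v)-f(\theta)-\langle s,v\rangle.\qquad\Diamond$$

Since $F\ge0=F(0)$, also $F^*\ge0=F^*(0)$. Substituting $x=\theta+v$ in the supremum defining $F^*$ gives

$$F^*(u-s)=f^*(u)-\langle u,\theta\rangle+f(\theta).\tag{1}$$

The case $u=s$ is the Fenchel–Young equality

$$f^*(s)=\langle s,\theta\rangle-f(\theta),\tag{2}$$

and so (1) can also be written as

$$F^*(w)=f^*(s+w)-f^*(s)-\langle\theta,w\rangle.\tag{3}$$

**Proposition 2.3.** *Let $F$ be the gap of $f$ at $(\theta,s)$.*

- *If $F(v)<\infty$ and $F(tv)=o(|t|)$, then $\mathsf B_f(\theta+v,\theta)=F(v)$.*
- *If $F^*(w)<\infty$ and $F^*(tw)=o(|t|)$, then $\mathsf B_{f^*}(s+w,s)=F^*(w)$.*

*Proof.* In the first case, Definition 2.2 gives $f'(\theta;-v)=-\langle s,v\rangle$. In the second, (3) gives $(f^*)'(s;-w)=-\langle\theta,w\rangle$. □

## 3. Exponential families

Fix a nonzero measure $\nu$ on a space $\mathcal X$ and a measurable statistic $\tau:\mathcal X\to\mathbb R^n$.

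**Definition 3.1.** The *cumulant* is

$$\psi(\theta):=\ln\int e^{\langle\tau,\theta\rangle}\,d\nu\ \in\ \mathbb R\cup\{+\infty\}.$$

Each $\theta\in\mathrm{dom}(\psi)$ determines a strictly positive density $p_\theta:=e^{\langle\tau,\theta\rangle-\psi(\theta)}$. The KL divergence between densities is $\mathsf K(p,q):=\int p\ln(p/q)\,d\nu$. ◊

Assume that the family is nonempty. Given $s\in\partial\psi(\theta)$, let $F$ be the gap of $\psi$ at $(\theta,s)$, let $\mathbb E$ denote expectation under $p_\theta$, and put $Z_v:=\langle\tau-s,v\rangle$. Directly from the definitions,

$$\mathbb E\,e^{Z_v}=e^{F(v)}\ge1\qquad\text{for all }v\in\mathbb R^n.\tag{4}$$

This yields both estimates required by Proposition 2.3. The first concerns a single scalar variable, so $\tau$ itself need not have a mean.

**Lemma 3.2.** *If $\theta\in\mathrm{ri}(\mathrm{dom}(\psi))$ and $F(v)<\infty$, then $Z_v$ is integrable, $\mathbb EZ_v=0$, and $F(tv)=o(|t|)$.*

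The second requires no relative interior hypothesis.

**Lemma 3.3.** *For any pair with $s\in\partial\psi(\theta)$:*

*(a) $F(v)=0$ if and only if $Z_v=0$ $\nu$-a.e.;*

*(b) if $F^*(w)<\infty$, then $F^*(tw)=o(|t|)$.*

Together, the lemmas show that all three divergences equal one value of the gap.

**Theorem 3.4.** *Suppose $\theta_1\in\mathrm{ri}(\mathrm{dom}(\psi))$, $\theta_2\in\mathrm{dom}(\psi)$, and $\hat\tau_i\in\partial\psi(\theta_i)$ for $i=1,2$. Then*

$$\mathsf K(p_{\theta_1},p_{\theta_2})=\mathsf B_\psi(\theta_2,\theta_1)=\mathsf B_{\psi^*}(\hat\tau_1,\hat\tau_2).$$

*If in addition $\theta_1\in\partial\psi^*(\hat\tau_2)$, then $p_{\theta_1}=p_{\theta_2}$ $\nu$-a.e.*

Theorem 4.6 of Telgarsky & Dasgupta (2012) is the special case in which $\theta_2\in\mathrm{ri}(\mathrm{dom}(\psi))$ and $\partial\psi^*(\hat\tau_2)\subseteq\mathrm{ri}(\mathrm{dom}(\psi))$. The remaining hypothesis on $\theta_1$ cannot be dropped.

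**Example 3.5** (A boundary parameter). Take $\mathcal X=[1,\infty)$, $d\nu=2x^{-3}dx$, and $\tau(x)=x$. Then $\nu$ is a probability measure with mean $2$, and $\mathrm{dom}(\psi)=(-\infty,0]$. On this domain Jensen's inequality gives $\psi(\theta)\ge2\theta\ge3\theta$, so $3\in\partial\psi(0)$.

Theorem 3.4 therefore applies with $\theta_1=-1$, $\theta_2=0$, and $\hat\tau_2=3$, even though $\hat\tau_2$ is not the mean of $p_0$. With the parameters exchanged, the identity fails: $\mathsf K(p_0,p_{-1})=\psi(-1)+2$ is finite, whereas $\mathsf B_\psi(-1,0)=\infty$ because $\psi'(0;1)=\infty$. ◊

Lemma 3.3 also evaluates the dual divergence at an arbitrary first argument, as clustering requires.

**Corollary 3.6.** *If $s\in\partial\psi(\theta)$ and $u\in\mathrm{dom}(\psi^*)$, then*

$$\mathsf B_{\psi^*}(u,s)=\psi^*(u)-\langle u,\theta\rangle+\psi(\theta).$$

*Proof.* Apply (1), Lemma 3.3(b), and Proposition 2.3 with $w=u-s$. □

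## 4. Merge costs

The cluster cost below is that of Banerjee et al. (2005). Its increase under a merge drives the algorithm of Telgarsky & Dasgupta (2012).

**Definition 4.1.** For a nonempty finite $C\subseteq\mathcal X$, put $\tau(C):=|C|^{-1}\sum_{x\in C}\tau(x)$. When $\tau(x)\in\mathrm{dom}(\psi^*)$ for every $x\in C$, the *cost* of $C$ is

$$\phi(C):=\sum_{x\in C}\mathsf B_{\psi^*}(\tau(x),\tau(C)).$$

The *merge cost* of two disjoint such clusters is $\Delta(C_1,C_2):=\phi(C_1\cup C_2)-\phi(C_1)-\phi(C_2)$. ◊

For Gaussians with unknown mean and covariance, $\psi^*(\tau(x))=\sup_\theta\ln p_\theta(x)=\infty$, so this definition does not apply. The algorithm instead evaluates an expression involving only cluster centers (Telgarsky & Dasgupta, 2012, Proposition 3.8). The next result covers both forms.

**Theorem 4.2.** *Let $C_1,C_2\subseteq\mathcal X$ be disjoint, nonempty, and finite, with union $C_3$. Suppose $\theta_i\in\partial\psi^*(\tau(C_i))$ for $i=1,2,3$. Then*

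$$\sum_{i=1}^2|C_i|\,\mathsf B_{\psi^*}(\tau(C_i),\tau(C_3))=\sum_{i=1}^2\sum_{x\in C_i}\ln p_{\theta_i}(x)-\sum_{x\in C_3}\ln p_{\theta_3}(x).$$

*Whenever Definition 4.1 applies, both sides equal $\Delta(C_1,C_2)$.*

## A. Proofs for Section 3

*Proof of Lemma 3.2.* The conclusions are unaffected by rescaling $v$. Since $\theta\in\mathrm{ri}(\mathrm{dom}(\psi))$, it may therefore be assumed that $F(v)$ and $F(-v)$ are both finite. Then $\mathbb Ee^{|Z_v|}<\infty$ by (4), so $Z_v$ is integrable.

For $|t|\le1$, the exponential series gives $|e^{tz}-1-tz|\le t^2e^{|z|}$. Hence

$$1\le e^{F(tv)}=\mathbb Ee^{tZ_v}=1+t\,\mathbb EZ_v+O(t^2).$$

As $t$ takes both signs, $\mathbb EZ_v=0$, and then $F(tv)=O(t^2)$. □

*Proof of Lemma 3.3.* (a) If $F(v)=0$, then (4) gives

$$\mathbb E\big(e^{Z_v/2}-1\big)^2=2-2e^{F(v/2)}\le0.$$

Since $p_\theta>0$, it follows that $Z_v=0$ $\nu$-a.e. The converse is immediate from (4).

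(b) By (a) and (4), the set $N:=\{v:F(v)=0\}$ is a linear subspace, and $F$ is invariant under translation by $N$. Moreover $w\perp N$, because $\sup_{v\in N}\langle w,v\rangle\le F^*(w)<\infty$. Thus

$$F^*(tw)=\sup_{v\in N^\perp}\ t\langle w,v\rangle-F(v).$$

Fix $r>0$. By (4) and Fatou's lemma, $F$ is lower semicontinuous. It is positive on the compact set $\{v\in N^\perp:\|v\|=r\}$, so it is at least some $\delta\in(0,\infty)$ there. For $v\in N^\perp$ with $\lambda:=\|v\|/r\ge1$, Jensen's inequality gives

$$F(v)=\ln\mathbb E\big[(e^{Z_{v/\lambda}})^\lambda\big]\ge\lambda F(v/\lambda)\ge\frac\delta r\|v\|.$$

Once $|t|\,\|w\|\le\delta/r$, the vectors with $\|v\|\ge r$ therefore contribute at most $0$ to the supremum, while the others contribute at most $r|t|\,\|w\|$. So $0\le F^*(tw)\le r|t|\,\|w\|$ for all sufficiently small $|t|$, and $r$ was arbitrary. □

*Proof of Theorem 3.4.* Let $F_i$ be the gap of $\psi$ at $(\theta_i,\hat\tau_i)$, and put $v:=\theta_2-\theta_1$ and $w:=\hat\tau_1-\hat\tau_2$. By (1) at the second pair and (2) at the first,

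$$F_2^*(w)=\psi(\theta_2)-\psi(\theta_1)-\langle\hat\tau_1,v\rangle=F_1(v)<\infty.\tag{5}$$

Each of the three divergences equals this number.

- Since $\ln(p_{\theta_1}/p_{\theta_2})=F_1(v)-\langle\tau-\hat\tau_1,v\rangle$, Lemma 3.2 gives $\mathsf K(p_{\theta_1},p_{\theta_2})=F_1(v)$.
- Lemma 3.2 and Proposition 2.3 give $\mathsf B_\psi(\theta_2,\theta_1)=F_1(v)$.
- Lemma 3.3(b) and Proposition 2.3 give $\mathsf B_{\psi^*}(\hat\tau_1,\hat\tau_2)=F_2^*(w)$.

Finally, suppose $\theta_1\in\partial\psi^*(\hat\tau_2)$. Then $\psi^*(\hat\tau_1)\ge\psi^*(\hat\tau_2)+\langle\theta_1,w\rangle$, which by (3) reads $F_1^*(-w)\le0$. The derivation of (5) used no relative interior hypothesis, so its indices may be exchanged, giving $0\le F_2(-v)=F_1^*(-w)\le0$. By Lemma 3.3(a), $\langle\tau,v\rangle$ is $\nu$-a.e. constant. Hence so is $p_{\theta_1}/p_{\theta_2}$, and the constant is $1$ because both densities integrate to $1$. □

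## B. Proof for Section 4

*Proof of Theorem 4.2.* One standard fact converts the hypothesis: for a proper, lower semicontinuous, convex $f$, the conditions $\theta\in\partial f^*(s)$ and $s\in\partial f(\theta)$ are equivalent (Rockafellar, 1970, Theorem 23.5). The cumulant is proper because the family is nonempty, lower semicontinuous by Fatou's lemma, and convex by Hölder's inequality. Thus $\tau(C_j)\in\partial\psi(\theta_j)$ for $j=1,2,3$.

Since $\ln p_\theta(x)$ is affine in $\tau(x)$, equation (2) and Corollary 3.6 give, for $i=1,2$,

$$
\begin{aligned}
|C_i|\,\mathsf B_{\psi^*}(\tau(C_i),\tau(C_3))
&=|C_i|\big(\langle\tau(C_i),\theta_i-\theta_3\rangle-\psi(\theta_i)+\psi(\theta_3)\big)\\
&=\sum_{x\in C_i}\big(\ln p_{\theta_i}(x)-\ln p_{\theta_3}(x)\big).
\end{aligned}
$$

Summing over $i$ proves the displayed identity.

If $\psi^*(\tau(x))$ is finite for every $x\in C_3$, then Corollary 3.6 also gives

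$$\phi(C_j)=\sum_{x\in C_j}\big(\psi^*(\tau(x))-\ln p_{\theta_j}(x)\big),\qquad j=1,2,3.$$

The terms $\psi^*(\tau(x))$ cancel in $\phi(C_3)-\phi(C_1)-\phi(C_2)$, leaving the same difference of log likelihoods. □
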